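# A Square-Root Law for Smooth Strongly Convex Consensus Optimization with Unobserved Node Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the node error model for distributed ADMM, each of $N$ agents solves a regularized local problem in $\mathbb R^n$, and the network continues with a noisy copy of the solution. We ask how accurately any algorithm can solve the consensus problem from $k$ such copies per agent, when the error has variance $\sigma^2$ per entry and is not itself observed. The local objectives are strongly convex with Lipschitz gradients, condition number $\kappa$, and minimizers in a known ball. Our lower bounds assume Gaussian error, $n,N,\kappa\ge3$ and sufficiently large $k$. For $n\ge\kappa$, the minimax mean squared error on every connected network is, up to universal constants,
$$\frac{\kappa n\sigma^2}{k}\min\Big\{1,\sqrt{\kappa/N}\Big\}.$$
For fixed $\kappa$, its order is $n\sigma^2/(k\sqrt N)$ in every dimension $n\ge3$. The linear speedup known for gradient noise is therefore impossible under node error. If $n\ge\log(\kappa N)$, algorithms with a nonincreasing ADMM penalty gain at most a constant factor from the size of the network in the worst case. For $N\ge\kappa$, the displayed rate is attained by raising the penalty once, from zero to a value proportional to $N^{1/4}$.

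**Index Terms:** ADMM, consensus optimization, node error, minimax error, penalty parameter.

## I. Introduction

Many estimation and learning tasks require a network of $N$ agents to solve
$$\min_{x\in\mathbb R^n}\ F(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where only agent $i$ has access to $f_i$. In the Alternating Direction Method of Multipliers (ADMM) [2], an agent uses its objective only by minimizing it together with a linear term and a quadratic penalty. With exact local solutions, distributed ADMM converges linearly on smooth strongly convex problems [3].

Majzoobi, Lahouti and Shah-Mansouri [1] studied what happens when independent zero mean errors are added to these local solutions. They bounded the steady state error from above and below. They also proposed, on experimental grounds, to run with a well tuned penalty first and to reduce it later. This leaves two questions. How much accuracy does node error take away from *every* algorithm? And which use of the penalty achieves that limit?

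Other kinds of error are better understood. Noise on the links is treated in [4]–[6]. Quantization error that the sender can observe need not prevent linear convergence [7]. When noise is added to local *gradients*, averaging over the agents divides its variance by $N$. This linear speedup is a main reason for distributing stochastic optimization [8]–[10]. The closest earlier work concerns stochastic dual methods [11], [12], which correspond to node error with zero penalty and provide upper bounds. We know of no earlier result that determines the optimal dependence on $N$ for noisy local solutions.

We answer both questions for smooth strongly convex objectives and unobserved error. The lower bounds assume Gaussian error, $n,N,\kappa\ge3$ and sufficiently many rounds.

- A method with two penalties has mean squared error $O(\kappa n\sigma^2k^{-1}\min\{1,\sqrt{\kappa/N}\})$, plus an exponentially decaying term. The topology enters only that term (Theorem 2).
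- For $n\ge\kappa$, no algorithm improves on this by more than a constant, even with a fusion center and adaptive penalties. For fixed $\kappa$, the factor $N^{-1/2}$ is optimal in every dimension $n\ge3$ (Theorem 3).
- For $n\ge\log(\kappa N)$, every algorithm with a nonincreasing penalty has worst-case error $\Omega(\kappa n\sigma^2/k)$. This covers fixed penalties, the tuning rule of [1] and dual methods, with any averaging of the iterates (Theorem 4).

The upper bound combines the stochastic method of Ghadimi and Lan [14] with a classical property of the method of multipliers: a large penalty divides the effect of an inaccurate multiplier [15]. The lower bound uses Assouad's method [16]. Hiding part of a function from a proximal oracle by randomization is familiar from [20]. Bias that survives averaging appears in one-shot distributed learning [18] and in the estimation of nonsmooth functionals [19], and a similar balance of bias and variance gives square-root rates in derivative-free optimization [17]. The new step is to let the node error itself do the hiding. It prevents an agent from steering its local solution into the small region that determines the optimum, unless the agent uses a penalty so large that the answer says little about its objective.

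Section II describes the model. Section III presents the algorithm and the bounds, Section IV compares them, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

The network is a connected undirected graph with $N\ge2$ nodes and diameter $D$. Node $i$ has neighbor set $\mathcal N_i$. Norms are Euclidean and logarithms are natural unless a base is shown. The symbols $C$ and $c_0$ denote positive universal constants that may change between occurrences. Numbered constants $C_0,C_1,\dots$ are universal and fixed.

**Assumption 1.** Each $f_i$ is $m$-strongly convex, has an $M$-Lipschitz gradient, and has a minimizer of norm at most $R$.

We write $\kappa=M/m$ and let $x^*$ solve (1). For $v\in\mathbb R^n$ and $\gamma\ge0$, let $x_i(v,\gamma)$ be the unique solution of
$$\nabla f_i(x)+\gamma x=v.\tag{2}$$
We call $(v,\gamma)$ a *query* and $\gamma$ its *penalty*.

**Assumption 2 (node error).** The answer to a query at node $i$ is $\hat x=x_i(v,\gamma)+e$. The entries of the errors are i.i.d. over all queries, with mean zero and variance $\sigma^2>0$, and are independent of any randomization in the algorithm. Only $\hat x$ is observed.

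The algorithm analyzed in [1] has the following form.

> **Algorithm 1: Distributed ADMM with node error [1].**
> Start from $\hat x_i^0=\hat\alpha_i^0=0$ and fix $c>0$. In iteration $k$, every node $i$:
> 1. Queries $v=-\hat\alpha_i^k+c\sum_{j\in\mathcal N_i}(\hat x_i^k+\hat x_j^k)$ with penalty $\gamma=2c|\mathcal N_i|$, and obtains $\hat x_i^{k+1}$.
> 2. Sends $\hat x_i^{k+1}$ to its neighbors.
> 3. Sets $\hat\alpha_i^{k+1}=\hat\alpha_i^k+c\sum_{j\in\mathcal N_i}(\hat x_i^{k+1}-\hat x_j^{k+1})$.

The error-free solution never enters this recursion. We consider all algorithms with the same access to the objectives. In one *round*, each node makes one query and sends one vector in $\mathbb R^n$ to each neighbor, without further error. Queries and messages may be arbitrary measurable, possibly randomized, functions of what the node has seen. The graph and $m,M,R,\sigma,k$ are known. After $k$ rounds, node $i$ outputs an estimate $\tilde x_i$. The minimax error is
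$$\mathcal E_k^*=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_N}\ \max_i\ \mathbb E\|\tilde x_i-x^*\|^2,$$
where the supremum is over objectives satisfying Assumption 1.

We use one known convergence result.

**Theorem 1.** Let $\Psi$ be $\mu$-strongly convex with an $L$-Lipschitz gradient on a Euclidean space. Suppose its gradient is available with additive i.i.d. zero mean errors of mean squared norm at most $\nu^2$. Suppose also that a starting point with optimality gap at most $V$ is given. For $\varepsilon>0$, the multistage accelerated stochastic approximation method (AC-SA) returns a point with expected gap at most $\varepsilon$ after at most
$$C\Big(\sqrt{L/\mu}\,\max\{1,\log(V/\varepsilon)\}+\frac{\nu^2}{\mu\varepsilon}\Big)$$
gradient evaluations. Its iterates are linear combinations, with deterministic scalar coefficients, of the starting point and the observed gradients.

*Proof.* See [14]. ∎

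## III. Optimal Accuracy in Presence of Node Error

Let $\mathcal A$ be the space of tuples $a=(a_1,\dots,a_N)$ with $a_i\in\mathbb R^n$ and $\sum_ia_i=0$, normed by $|a|^2=\frac1N\sum_i\|a_i\|^2$. With $f_i^*$ the convex conjugate, define
$$\Psi(a)=\frac1N\sum_if_i^*(a_i),\qquad 
\Phi_a(y)=\frac1N\sum_i\min_x\Big\{f_i(x)-\langle a_i,x\rangle+\frac\gamma2\|x-y\|^2\Big\}.$$
The first function is the dual objective on $\mathcal A$. The second is the augmented Lagrangian, minimized over the local variables. Their gradients are
$$[\nabla\Psi(a)]_i=x_i(a_i,0)-\frac1N\sum_jx_j(a_j,0),\qquad
\nabla\Phi_a(y)=\gamma\Big(y-\frac1N\sum_ix_i(a_i+\gamma y,\gamma)\Big).\tag{3}$$

A network average can be delivered to all nodes in $2D$ rounds, by summing along a breadth-first spanning tree and sending the result back. To evaluate either gradient, each node repeats its query $2D$ times and takes the mean of the answers. One network average then completes (3). An evaluation thus takes $4D$ rounds.

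Put
$$\gamma^*=M\,(N/\kappa)^{1/4}.$$

> **Algorithm 2: Two-penalty method.**
> The inputs are a target error $\varepsilon$ and a penalty $\gamma$, with $\gamma=0$ or $M\le\gamma\le\gamma^*$. If $\varepsilon\ge\kappa R^2$, output $0$. Otherwise:
> 1. Run AC-SA on $\Psi$ from $a=0$, to expected gap $\varepsilon_1$. Here $\varepsilon_1=m\varepsilon/4$ if $\gamma=0$, and $\varepsilon_1=\gamma^2\varepsilon/(8\kappa M)$ otherwise.
> 2. If $\gamma=0$, each node repeats the query $(a_i,0)$ a total of $\lceil2n\sigma^2/\varepsilon\rceil$ times. Output the network average of the answers and stop.
> 3. If $|a|>MR$, rescale $a$ to have norm $MR$. Keep $a$ fixed from now on.
> 4. Run AC-SA on $\Phi_a$ from $y=0$, to expected gap $m\varepsilon/16$. Output the result.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\gamma=0$ or $M\le\gamma\le\gamma^*$. For every $k\ge1$, the target $\varepsilon$ can be chosen so that Algorithm 2 stops within $k$ rounds and all nodes hold an estimate $\tilde x$ with
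$$\mathbb E\|\tilde x-x^*\|^2\le\frac{C\kappa n\sigma^2}{k\,(1+\gamma/M)^2}+2\kappa^2R^2\exp\Big(-\frac{k}{CD\sqrt\kappa}\Big).\tag{4}$$
Taking $\gamma=0$ for $N<\kappa$ and $\gamma=\gamma^*$ otherwise makes the first term at most $C\kappa n\sigma^2k^{-1}\min\{1,\sqrt{\kappa/N}\}$.

*Proof.* See Appendix A. ∎

*Remark 1.* The time scale $D\sqrt\kappa$ in (4) is that of accelerated methods without error [13]. Our lower bounds concern the first term of (4).

The next theorem holds for all algorithms, even if every answer is immediately shown to every node.

**Theorem 3.** Let the node error be Gaussian, let $n,N,\kappa\ge3$, and suppose that
$$k\ge C\kappa(n+\log N)\,\sigma^2/R^2.\tag{5}$$
For every algorithm and every node $i$, there are objectives satisfying Assumption 1 for which
$$\mathbb E\|\tilde x_i-x^*\|^2\ge c_0\min\{\kappa,e^n\}\,\frac{n\sigma^2}{k}\,\min\bigg\{1,\sqrt{\frac{\min\{\kappa,n\}}{N}}\bigg\}.\tag{6}$$

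*Proof.* See Appendices B and C. ∎

**Corollary 1.** Let the node error be Gaussian and $n,N,\kappa\ge3$. On every connected network and for all sufficiently large $k$,
$$c_0\,\frac{n\sigma^2}{k\sqrt N}\le\mathcal E_k^*\le C\kappa^{3/2}\frac{n\sigma^2}{k\sqrt N}.$$
If also $n\ge\kappa$, then $\mathcal E_k^*$ is within universal constant factors of
$$\frac{\kappa n\sigma^2}{k}\min\Big\{1,\sqrt{\kappa/N}\Big\}.$$

*Proof.* For large $k$, condition (5) holds and the second term of (4) is smaller than the first. Compare (4) with (6). ∎

We next show that the penalty must be large at some point, and that it must increase. Call an algorithm *monotone* if the penalty of node $j$ in round $l$ is $2c_l|\mathcal N_j|$, where $c_1\ge c_2\ge\dots\ge0$. The numbers $c_l$ may be chosen adaptively. The vectors $v$, the messages and the output are unrestricted.

**Theorem 4.** Let the node error be Gaussian, let $n,N,\kappa\ge3$, and let $n\ge\log(\kappa N)$. Consider an algorithm whose penalties never exceed $\Gamma$, and any node $i$.

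(a) If (5) holds, there are objectives satisfying Assumption 1 for which
$$\mathbb E\|\tilde x_i-x^*\|^2\ge\frac{c_0\,\kappa n\sigma^2}{k\,(1+\Gamma/M)^2}.$$

(b) If the algorithm is monotone and $k\ge C\kappa(n+\log N)(1+\Gamma/M)^2\sigma^2/R^2$, there are objectives satisfying Assumption 1 for which
$$\mathbb E\|\tilde x_i-x^*\|^2\ge\frac{c_0\,\kappa n\sigma^2}{k}.$$

*Proof.* See Appendices B and C. ∎

*Remark 2.* Theorems 3 and 4 remain true if node $i$ may use complete knowledge of $f_i$ when it forms its final estimate. They therefore also apply to its error-free local solution, which is the quantity measured in [1]. They do not apply when the nodes observe their errors and compensate for them during the run, as is possible with quantization [7].

## IV. Evaluation of the Bounds

We compare the proved rates; no simulations are reported. Suppose that the error is Gaussian, $N\ge\kappa\ge3$, $n\ge\max\{\kappa,\log(\kappa N)\}$, and $k$ is large. Theorems 2–4 then give the best worst-case error in each of three classes, up to universal constants.

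| Penalties | Error in units of $\kappa n\sigma^2/k$ | Attained by Algorithm 2 with |
|---|---|---|
| Monotone, with any fixed upper bound | $1$ | $\gamma=0$ |
| At most $\Gamma$, where $M\le\Gamma\le\gamma^*$ | $(M/\Gamma)^2$ | $\gamma=\Gamma$ |
| Unrestricted | $\sqrt{\kappa/N}$ | $\gamma=\gamma^*$ |

For comparison, suppose that the noise is added to the local gradients instead. Theorem 1, applied to their average, gives a noise term proportional to $1/(Nk)$ under the same Assumption 1.

The proof of Theorem 2 shows where the difference arises. Each multiplier $\nabla f_i(x^*)$ has to be learned from the $k$ answers of one node. Step 1 does so with mean squared error of order $M^2n\sigma^2/k$. The bound on the final error then has two parts, of orders
$$\frac{\kappa M^2}{\gamma^2}\cdot\frac{n\sigma^2}{k}\qquad\text{and}\qquad\frac{\gamma^2}{m^2N}\cdot\frac{n\sigma^2}{k}.$$
The first comes from the multipliers. Their errors act through nonlinear maps and need not cancel across nodes. The second is the node error in Step 4, which is averaged over the network but amplified by $\gamma$. The two parts are equal at $\gamma=\gamma^*$.

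## V. Conclusions

We determined the minimax error of smooth strongly convex consensus optimization under unobserved Gaussian node error, for $n\ge\kappa\ge3$, $N\ge3$ and large $k$. For fixed $\kappa\ge3$ and any $n\ge3$, a network of $N$ agents reduces this error by a factor of order $\sqrt N$. In high dimension, this gain requires a penalty that increases, which reverses the order proposed in [1].

The dependence on $\kappa$ is not fully determined for $n<\kappa$, and our lower bounds do not cover $n\le2$. The hard objectives depend on $k$ and have no uniform bound on their third derivatives. It would be useful to know how quickly the linear speedup returns under such a bound.

## Appendix A: Proof of Theorem 2

By Assumption 1,
$$F(0)-\frac1N\sum_i\min f_i\le\frac{MR^2}2.\tag{7}$$
Strong convexity gives $\|x^*\|^2\le\kappa R^2$, so the output $0$ is adequate when $\varepsilon\ge\kappa R^2$. Assume from now on that $\varepsilon<\kappa R^2$, and put $L_\varepsilon=\log(2\kappa^2R^2/\varepsilon)\ge\log2$.

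**Step 1 of the algorithm.** Each $f_i^*$ is $(1/M)$-strongly convex with a $(1/m)$-Lipschitz gradient. Let $a_i^*=\nabla f_i(x^*)$. Then $a^*\in\mathcal A$ and $\nabla f_i^*(a_i^*)=x^*$. For $a\in\mathcal A$,
$$\Psi(a)-\Psi(a^*)=\frac1N\sum_i\big[f_i^*(a_i)-f_i^*(a_i^*)-\langle x^*,a_i-a_i^*\rangle\big].$$
Strong convexity and smoothness of $f_i^*$ therefore give
$$\Psi(a)-\Psi(a^*)\ge\max\Big\{\frac{|a-a^*|^2}{2M},\ \frac m{2N}\sum_i\|x_i(a_i,0)-x^*\|^2\Big\}.\tag{8}$$
By (7), the initial gap is $\Psi(0)-\Psi(a^*)=F(x^*)-\frac1N\sum_i\min f_i\le MR^2/2$. In particular, $|a^*|\le MR$.

A gradient evaluation has variance at most $n\sigma^2/(2D)$ and takes $4D$ rounds. Each node can update its own block of the AC-SA iterates. Since $\varepsilon_1\ge m\varepsilon/8$, Theorem 1 bounds the duration of Step 1 by
$$C\Big(D\sqrt\kappa L_\varepsilon+\frac{Mn\sigma^2}{\varepsilon_1}\Big)\le C\Big(D\sqrt\kappa L_\varepsilon+\frac{\kappa n\sigma^2}{\varepsilon(1+\gamma/M)^2}\Big).\tag{9}$$

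**The case $\gamma=0$.** By (8), the average of the $x_i(a_i,0)$ has mean squared error at most $2\varepsilon_1/m=\varepsilon/2$. The fresh zero mean errors in Step 2 add at most $\varepsilon/2$. The duration of Step 2 is also bounded by the right side of (9).

**The case $M\le\gamma\le\gamma^*$.** Step 3 needs one network average. It projects $a$ onto a ball containing $a^*$. Afterwards,
$$\mathbb E|a-a^*|^2\le2M\varepsilon_1,\qquad|a-a^*|\le2MR.\tag{10}$$

Let $y_a$ minimize $\Phi_a$. Put $x_i=x_i(a_i+\gamma y_a,\gamma)$ and $d_i=\nabla f_i(x_i)-a_i^*$. By (2) and (3),
$$y_a=\frac1N\sum_ix_i,\qquad x_i-y_a=\frac{a_i-a_i^*-d_i}\gamma,\qquad\sum_id_i=0.$$
The inner product $\langle d_i,x_i-x^*\rangle$ is at least $m\|x_i-x^*\|^2$ and at least $\|d_i\|^2/M$. Hence
$$\begin{aligned}
\sum_i\Big(\frac m2\|x_i-x^*\|^2+\frac{\|d_i\|^2}{2M}\Big)
&\le\sum_i\langle d_i,x_i-x^*\rangle=\sum_i\langle d_i,x_i-y_a\rangle\\
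&\le\frac1\gamma\sum_i\langle d_i,a_i-a_i^*\rangle
\le\sum_i\Big(\frac{\|d_i\|^2}{2M}+\frac{M\|a_i-a_i^*\|^2}{2\gamma^2}\Big).
\end{aligned}$$
Cancelling the terms in $d_i$ and using convexity of the squared norm, we obtain
$$\|y_a-x^*\|^2\le\frac{\kappa}{\gamma^2}\,|a-a^*|^2.\tag{11}$$

The $i$th summand of $\Phi_a$ has conjugate $f_i^*(\cdot+a_i)+\|\cdot\|^2/(2\gamma)$. Thus $\Phi_a$ has an $M$-Lipschitz gradient and is strongly convex with modulus $(1/m+1/\gamma)^{-1}\ge m/2$. By (10) and (11), $\|y_a\|\le3\sqrt\kappa R$. The gap at $y=0$ is therefore at most $5\kappa MR^2$ for every possible $a$.

The errors of different nodes are independent, so a gradient evaluation has variance $\gamma^2n\sigma^2/(2DN)$. Theorem 1, applied conditionally on $a$, bounds the duration of Step 4 by
$$C\Big(D\sqrt\kappa L_\varepsilon+\frac{\gamma^2n\sigma^2}{Nm^2\varepsilon}\Big).$$
The condition $\gamma\le\gamma^*$ is equivalent to $\gamma^2/(Nm^2)\le\kappa M^2/\gamma^2$. This duration is thus bounded by the right side of (9) as well.

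The output satisfies $\mathbb E\|\tilde x-y_a\|^2\le(4/m)(m\varepsilon/16)=\varepsilon/4$. By (10) and (11), $\mathbb E\|y_a-x^*\|^2\le2\kappa M\varepsilon_1/\gamma^2=\varepsilon/4$. Hence $\mathbb E\|\tilde x-x^*\|^2\le\varepsilon$.

**Choice of $\varepsilon$.** In both cases, the total duration is at most the right side of (9) with some universal constant $C_3$ in place of $C$. Choose
$$\varepsilon=\frac{2C_3\kappa n\sigma^2}{k(1+\gamma/M)^2}+2\kappa^2R^2\exp\Big(-\frac k{2C_3D\sqrt\kappa}\Big).$$
Each of the two terms of the duration is then at most $k/2$, which proves (4). ∎

## Appendix B: A Family of Hard Problems

Multiplying all objectives and all queries $(v,\gamma)$ by the same positive number does not change the answers. We may therefore assume $m=1/2$ and $M=\kappa/2$. Fix the node $i$ whose error is to be bounded. For a parameter $\eta\in(0,1)$, put
$$\lambda=\tfrac13\min\{\kappa,e^n\}\ge1,\qquad\Delta^2=\lambda\eta^2\,\frac{n\sigma^2}k.$$

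### 1) The objectives

Sort the nodes other than $i$ by degree and form $\lfloor(N-1)/2\rfloor$ consecutive pairs. The product of the degree ratios of the pairs is at most $N-1$. Hence fewer than $\log_4(N-1)$ pairs have a ratio above $4$. Discard these. At least $N/6$ pairs remain: this is immediate for $3\le N\le7$, and for $N\ge8$ it follows from $N/3\ge1+\log_4(N-1)$. Let $\beta\in[1/3,1]$ be the fraction of nodes that remain paired.

Write $x=(u,w)\in\mathbb R^p\times\mathbb R^q$, with $p=\lfloor n/2\rfloor\ge n/3$ and $q=\lceil n/2\rceil\ge2$. Let $H=\operatorname{diag}(I_p,\lambda I_q)$ and $\|x\|_H^2=x^THx$. Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $t\in\mathbb R^p$ define
$$\varphi(x)=\psi(\|x\|_H/\rho),\qquad b_t(x)=\langle t,u\rangle\,\varphi(x),\qquad\rho=C_0\Delta.$$
In the coordinates $z=H^{1/2}x$, the gradient and Hessian of $\varphi$ have norms at most $C/\rho$ and $C/\rho^2$, and $\|u\|\le2\rho$ on its support. We can thus fix $C_0\ge1$ so that, whenever $\|t\|\le\Delta$,
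$$-\tfrac12H\preceq\nabla^2b_t\preceq\tfrac12H,\qquad\|u\|\,\|\nabla\varphi(x)\|\le C\sqrt\lambda.\tag{12}$$

Draw $t$ uniformly from $\{\pm\Delta/\sqrt p\}^p$. For each pair $a$, independently draw $\theta_a\sim\mathcal N(0,\varsigma^2I_q)$, with $\varsigma$ specified below. The two nodes of pair $a$ receive the two functions
$$\tfrac12\|u\|^2+\tfrac\lambda2\|w\mp\theta_a\|^2-b_t(x).$$
All other nodes receive $\frac12\|x\|_H^2$. In particular $f_i$ is a fixed function, which justifies Remark 2.

By (12), all Hessians lie between $\frac12I$ and $\frac32\lambda I\preceq MI$. Up to an additive constant, $F(x)=\frac12\|x\|_H^2-\beta b_t(x)$. Since $\|\beta t\|\le\rho$,
$$x^*=(\beta t,0).\tag{13}$$

### 2) What a query reveals

Number the queries $s=1,\dots,Nk$, round by round. Each may depend on all earlier answers. Suppose query $s$, with data $(v_s,\gamma_s)$, belongs to pair $a$. Let $x_s^t$ be its error-free solution. Without the term $b_t$, the solution would be
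$$x_s^0=(H+\gamma_sI)^{-1}v_s\pm g_s\,(0,\theta_a),\qquad g_s=\frac\lambda{\lambda+\gamma_s}.\tag{14}$$
Let $I_s$ be the indicator of the event $\|x_s^0\|_H<2\rho$. If $I_s=0$, then $\nabla b_t(x_s^0)=0$, so $x_s^t=x_s^0$ for every $t$.

Let $t(j)$ denote $t$ with its $j$th sign reversed. We claim that
$$\|x_s^t-x_s^0\|^2\le\frac{C\lambda\Delta^2I_s}{(1+\gamma_s)^2},\qquad
\sum_{j=1}^p\|x_s^t-x_s^{t(j)}\|^2\le\frac{C\Delta^2(1+\lambda/n)I_s}{(1+\gamma_s)^2}.\tag{15}$$
The first bound follows from $(H+\gamma_sI)(x_s^t-x_s^0)=\nabla b_t(x_s^t)$ and (12). For the second, $x_s^t$ satisfies the equation of $x_s^{t(j)}$ up to the residual $\nabla b_{t-t(j)}(x_s^t)$. That equation is strongly monotone with modulus $\frac12+\gamma_s$. Moreover, by (12),
$$\sum_j\|\nabla b_{t-t(j)}(x)\|^2\le\frac{8\Delta^2}p\big(p+\|u\|^2\|\nabla\varphi(x)\|^2\big)\le C\Delta^2(1+\lambda/n).$$
This proves (15).

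We use two settings, each with a number $h_s\in[g_s,1]$ attached to every query of a paired node.

- *General setting:* $\varsigma^2=\sigma^2/k$ and $h_s=g_s$.
- *Monotone setting*, for monotone algorithms with penalties at most $\Gamma$: $\varsigma^2=(1+\Gamma/\lambda)^2\sigma^2/k$ and $h_s=1$.

For fixed $t$, let $\mathbb P_t$ be the joint law of all $\theta_a$, the algorithm's randomness and the answers. Let $\mathbb P_t^a$ be the same law with $b_t$ removed from the two functions of pair $a$.

Consider a query $s$ of pair $a$ under $\mathbb P_t^a$. Condition on the algorithm's randomness, the other $\theta$'s and the first $s-1$ answers. This determines the query. By (14), the likelihood of $\theta_a$ is Gaussian, even though the queries are adaptive. So $\theta_a$ is conditionally Gaussian, with precision matrix
$$\Big(\varsigma^{-2}+\sigma^{-2}\sum_{s'}g_{s'}^2\Big)I_q,$$
where $s'$ runs over the earlier queries of the pair.

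In the general setting this precision is at most $3k/\sigma^2$. In the monotone setting, $\varsigma^{-2}\le kg_s^2/\sigma^2$, the earlier queries of the same node have $g_{s'}\le g_s$, and those of its partner have $g_{s'}\le4g_s$. The precision is then at most $18kg_s^2/\sigma^2$. In both settings, the $w$-part of $x_s^0$ has conditional variance at least $h_s^2\sigma^2/(18k)$ per coordinate.

A Gaussian vector in $\mathbb R^q$ with covariance $\nu^2I_q$ falls in a given ball of radius $\ell$ with probability at most $(e\ell^2/(q\nu^2))^{q/2}$. This follows by multiplying its maximal density by the volume of the ball. The event $I_s=1$ requires the $w$-part of $x_s^0$ to have norm at most $2\rho/\sqrt\lambda$. Using $n\le2q$, we obtain a universal $C_1$ such that
$$e^n\,\mathbb P_t^a(I_s=1\mid\text{the conditioning above})\le(C_1\eta/h_s)^q.\tag{16}$$
Put $C_2=e^8C_1$, and call a query *large* if $h_s<C_2\eta$.

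### 3) The lower bound

**Proposition 1.** There is a universal $\eta_0\le1/(2C_2)$ with the following property. Consider either setting, with Gaussian error and $n,N,\kappa\ge3$. Let $\zeta=e^{-n}$ if no query can be large, and $\zeta=1$ otherwise. Suppose that
$$\eta\le\eta_0,\qquad\zeta N\eta^4\le\eta_0^4\min\{\lambda,n\},\qquad R^2\ge C(n+\log N)\max\{\varsigma^2,\kappa\sigma^2/k\}.\tag{17}$$
Then some member of the family satisfies Assumption 1 and has $\mathbb E\|\tilde x_i-x^*\|^2\ge\Delta^2/30$.

*Proof.* The difficulty is that (16) holds under $\mathbb P_t^a$, whereas under $\mathbb P_t$ the term $b_t$ may help the algorithm locate $\theta_a$. We handle this with a stopping time.

*Stopping.* Fix $t$. Let $\mathcal F_s$ be generated by all $\theta_a$, the algorithm's randomness and the first $s$ answers. Let $\Lambda_{a,s}$ be the logarithm of $d\mathbb P_t/d\mathbb P_t^a$ on $\mathcal F_s$. Let $\tau$ be the first $s$ at which $\Lambda_{a,s}>n$ for some $a$, with $\tau=\infty$ if there is none. Define
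$$Z_a=\sum_{s\le\tau,\ s\text{ in pair }a}\frac{I_s}{(1+\gamma_s)^2}=Z_a'+Z_a'',$$
where $Z_a'$ collects the large queries and $Z_a''$ the others.

Large queries occur only in the general setting. Since $C_2\eta\le1/2$, they have $\gamma_s\ge\lambda/(2C_2\eta)$. A pair makes $2k$ queries, so
$$Z_a'\le Ck\eta^2/\lambda^2.\tag{18}$$

Now consider a query that is not large. The quantities $I_s$ and $\gamma_s$ and the event $\{s\le\tau\}$ are $\mathcal F_{s-1}$-measurable, and $\Lambda_{a,s-1}\le n$ on that event. Passing from $\mathbb P_t$ to $\mathbb P_t^a$ therefore costs a factor of at most $e^n$. Also $(1+\gamma_s)^{-1}\le g_s\le h_s$. By (16) and $q\ge2$, the expected contribution of each $s$ to $Z_a''$ is at most
$$\sup_{h\ge C_2\eta}h^2\Big(\frac{C_1\eta}h\Big)^q=C_2^2\eta^2e^{-8q}\le C_2^2\eta^2e^{-4n}.$$
Since $\lambda\le e^n$, it follows that
$$\mathbb E_tZ_a''\le\frac{Ck\eta^2e^{-2n}}{\lambda^2},\qquad\mathbb E_tZ_a\le\frac{C\zeta k\eta^2}{\lambda^2}.\tag{19}$$

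*Stopping is unlikely.* Let $V_a=\sigma^{-2}\sum\|x_s^t-x_s^0\|^2$, summed over the same queries as $Z_a$. Under $\mathbb P_t$,
$$\Lambda_{a,\tau\wedge Nk}=\tfrac12V_a+Y_a,$$
where $Y_a$ is a sum of martingale differences with $\mathbb E_tY_a^2=\mathbb E_tV_a$. By (15), $V_a\le C\lambda^2\eta^2nZ_a/k$.

By (18), the large queries contribute at most $C\eta^4n$ to $V_a$, which is at most $n/2$ if $\eta_0$ is small. Markov's and Chebyshev's inequalities, with (19), give
$$\mathbb P_t(V_a>n)\le C\eta^4e^{-2n},\qquad\mathbb P_t(Y_a>n/2)\le\frac{4\,\mathbb E_tV_a}{n^2}\le\frac{C\zeta\eta^4}n.$$
If $\tau<\infty$, one of these two events occurs for some pair. Since $e^{-2n}\le\zeta/n$, condition (17) yields
$$\mathbb P_t(\tau<\infty)\le C\zeta N\eta^4/n\le C\eta_0^4.\tag{20}$$

*Neighboring hypotheses are close.* Let $K_j$ be the Kullback–Leibler divergence of $\mathbb P_t$ from $\mathbb P_{t(j)}$ on $\mathcal F_{\tau\wedge Nk}$, with the same stopping time used under both laws. Unpaired nodes contribute nothing. The chain rule, (15), (19) and (17) give
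$$\frac1p\sum_jK_j=\frac1{2p\sigma^2}\,\mathbb E_t\sum_{s\le\tau}\sum_j\|x_s^t-x_s^{t(j)}\|^2
\le C\zeta N\eta^4\Big(\frac1\lambda+\frac1n\Big)\le C\eta_0^4.\tag{21}$$
For any event $A$, the event $A\cap\{\tau=\infty\}$ belongs to $\mathcal F_{\tau\wedge Nk}$. Pinsker's inequality therefore bounds the total variation distance:
$$\mathrm{TV}(\mathbb P_t,\mathbb P_{t(j)})\le\mathbb P_t(\tau<\infty)+\sqrt{K_j/2}.$$
By (20) and (21), if $\eta_0$ is small, the average of these distances over $j$ is at most $1/5$ for every $t$.

*Conclusion.* Guess the sign of $t_j$ by the sign of the $j$th coordinate of $\tilde x_i$, counting zero as positive. The probabilities of a wrong guess under $t$ and under $t(j)$ sum to at least $1-\mathrm{TV}(\mathbb P_t,\mathbb P_{t(j)})$. Averaged over $t$ and $j$, the probability of a wrong guess is thus at least $2/5$. By (13), each wrong guess contributes at least $\beta^2\Delta^2/p$ to the squared error.

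Let $G$ be the event that $\|\theta_a\|\le R$ for all $a$. The bound $\mathbb P(\chi_q^2>z)\le2^{q/2}e^{-z/4}$ and (17) give $\mathbb P(G)\ge9/10$. The minimizer of a paired function either equals $(0,\pm\theta_a)$ or lies in the support of $\varphi$. In the latter case its norm is at most $2\rho\le R$, again by (17). So Assumption 1 holds on $G$. Finally,
$$\mathbb E\big[\|\tilde x_i-x^*\|^2\,\mathbf 1_G\big]\ge\Big(\frac25-\frac1{10}\Big)\beta^2\Delta^2\ge\frac{\Delta^2}{30}.$$
Some choice of $t$ and of $(\theta_a)$ in $G$ therefore has mean squared error at least $\Delta^2/30$. ∎

## Appendix C: Proofs of Theorems 3 and 4

**Theorem 3.** Use the general setting with
$$\eta^4=\eta_0^4\min\{1,\ \min\{\lambda,n\}/N\}.$$
The first two conditions in (17) hold because $\zeta\le1$. The third is (5). Proposition 1 gives the lower bound $\lambda\eta^2n\sigma^2/(30k)$. Since $\min\{\lambda,n\}\ge\frac13\min\{\kappa,n\}$, this proves (6). ∎

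**Theorem 4.** The assumption $n\ge\log(\kappa N)$ implies $\lambda=\kappa/3=2M/3$ and $Ne^{-n}\le1$. If no query can be large, the second condition in (17) therefore follows from the first.

For (a), use the general setting with $\eta=\eta_0/(1+\Gamma/M)$. Every query has
$$h_s=g_s\ge\frac1{1+3\Gamma/(2M)}\ge C_2\eta,$$
so none is large. The third condition in (17) is (5), and Proposition 1 gives the claim.

For (b), use the monotone setting with $\eta=\eta_0$. No query is large, since $h_s=1$. The assumed lower bound on $k$ gives the third condition in (17). Proposition 1 yields an error of at least $\eta_0^2\kappa n\sigma^2/(90k)$. ∎
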